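# Limits of Slingshot Generalization: Sharp Bounds on the Skill-Tuples that Low Loss Can Certify

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the skill-graph theory of Arora and Goyal, halving a language model's loss doubles the number of skills it can combine. That rule concerns text in which every piece uses exactly $k$ skills, and it stops at $k$. We determine how far it extends when the number of skills per piece has any distribution with finite moments. A tuple of skills is tested on a random piece among all those containing it, and only the model's loss $\theta=e^{-x}$ is known.

(a) If tuples are weighted by frequency, the best corpus certifies tuples of size $x-(1+o(1))x/\ln x$.

(b) For this weighting, one explicit series gives, up to constant factors, the average number of skills per piece needed to meet any schedule of losses that decays at most exponentially.

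(c) If test tuples consist of independently drawn skills, there is a threshold at error tolerance $1/2$. The best size is $\Theta(x)$ below it and $x(\ln x)^{1+o(1)}$ above it.

In (a) and (c), the upper bounds hold for every corpus along a sequence of losses tending to zero, and the constructions work at all small losses.

## 1 Introduction

Larger language models can combine more skills. Arora and Goyal [1] gave a statistical explanation that needs no analysis of training. Text-pieces use random combinations of skills, so a model that errs on few pieces must handle most combinations. Their quantitative conclusion, an instance of what they call *slingshot generalization*, is that dividing the loss by $r$ lifts the guarantee for single skills to $r$-tuples [1, Corollary 13]. Under the Chinchilla scaling law [2], the tuple size then doubles with each tenfold increase in scale. This prediction helped motivate the Skill-Mix evaluation [3].

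Their analysis gives every piece the same number $k$ of skills, and they set aside the case where this number is random. But the doubling can continue only if the corpus contains ever more complex pieces. This raises three questions.

1. Does the rule survive mild variation in the number of skills per piece?
2. Can some distribution of this number, perhaps a heavy-tailed one, sustain the rule?
3. Can a curated corpus, with arbitrary correlations among skills, sustain it?

### 1.1 Our contributions

All three answers are negative when a tuple is tested on all the pieces that contain it. Fix an error tolerance $\varepsilon\in(0,1)$. The *reach* of loss $\theta$ is the largest $R$ such that every model with that loss has mean error at most $\varepsilon$ on tuples of each size up to $R$. The doubling rule corresponds to reach proportional to $1/\theta$. Writing $x=\ln(1/\theta)$, the best reach of a fixed corpus is as follows.

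| Test tuples | Tolerance | Best reach | Result |
|---|---|---|---|
| weighted by frequency | $0<\varepsilon<1$ | $x-(1+o(1))x/\ln x$ | Theorem 7 |
| independent skills | $0<\varepsilon<1/2$ | $\Theta(x)$ | Corollary 10 |
| independent skills | $1/2<\varepsilon<1$ | $x(\ln x)^{1+o(1)}$ | Corollary 10 |

Each rate is attained by one corpus at all small $\theta$. Each is also an upper bound, along a sequence $\theta\to0$, for every corpus in which the number of skills per piece has finite moments.

**The price of a schedule:** The first row follows from a non-asymptotic theorem. Suppose loss $\theta_r$ is to suffice for $r$-tuples, for all $r\le R$, where $\theta_r\le\varepsilon/2$ decreases at most exponentially. Then the least possible average number of skills per piece is, up to constant factors,
$$\sum_{n\le R}\ \prod_{r\le n}\theta_r^{1/r^2}.$$

**Scope:** Our bounds concern what the loss alone implies, and a particular trained model may do better. They do not contradict the fixed-$k$ rule of [1]. They also do not cover an examiner who tests $r$-tuples only on pieces with exactly $r$ skills.

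**Paper organization:** Sections 2 and 3 give background and definitions. Section 4 works out a simple example. Sections 5 and 6 treat the two kinds of test tuples. The appendices contain a counting lemma and the construction for $\varepsilon>1/2$.

## 2 Preliminaries

**Scaling laws:** As in [1], we take the loss to be the rate of mistakes on cloze questions, which is assumed to track excess cross-entropy up to a constant factor. Under [2] it falls roughly as $D^{-0.28}$ with the amount of data $D$. We use this only to interpret the results.

**Emergence in skill graphs:** Liao, Chang and Hong [4] and Nayak and Varshney [5] use skill graphs with Poisson and binomial degrees. They analyze particular learners modeled on iterative decoding. Michaud et al. [6] derive scaling laws from skills with power-law frequencies. Composition is measured experimentally in [3, 7]. We keep the viewpoint of [1], where the set of mistakes is arbitrary. We know of no earlier bound on reach that holds over all corpora.

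**Size bias:** Write $(n)_r=n(n-1)\cdots(n-r+1)$. A piece with $n$ skills contains $(n)_r$ ordered $r$-tuples, so selecting a piece through one of its tuples favors complex pieces. This effect is classical; see [8]. Our problem is to minimize its damage for all $r$ at once.

**Normal approximation:** We use the Berry–Esseen theorem [9] in the following form. If a sum of independent variables in $[0,b]$ has variance $\sigma^2>0$, then its standardized distribution function is uniformly within $b/\sigma$ of the normal one.

## 3 Mathematical Framework

**Definition 1 (Corpus).** Let $S$ be a countable set of skills. A *corpus* is a probability measure on a countable set of text-pieces, each carrying a finite list of skills. The length $K$ of the list is the *degree* of the piece. We assume all moments of $K$ are finite, and put $M_r=\mathbb E(K)_r$. In an *iid corpus*, $K$ has an arbitrary law and, given $K$, the skills are drawn independently from a measure $\mu_1$.

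The degree-$k$ cluster of [1] corresponds to $K\equiv k$. As there, a list may repeat a skill.

**Definition 2 (Error on a tuple).** A *model* is a function $f$ from pieces to $[0,1]$, giving the probability of a mistake. Its *loss* is $\mathbb Ef$. For $a\in S^r$, let $n_t(a)$ count the sequences of $r$ distinct positions in piece $t$ whose skills spell $a$. Put
$$\pi(a)=\mathbb E\,n_t(a),\qquad e_f(a)=\frac{\mathbb E[n_t(a)f(t)]}{\pi(a)}.$$
If $\pi(a)=0$, nothing can be certified about $a$, and we set $e_f(a)=1$.

Without repeats, $e_f(a)$ is the error on a random piece containing all the skills of $a$. This is the notion of competence in [1, Section 1.1].

There are two natural averages over tuples. One weights them by frequency, and the other draws their skills independently from a measure $\mu_1$:
$$\operatorname{err}_r(f)=\sum_a\frac{\pi(a)}{M_r}e_f(a)=\frac{\mathbb E[(K)_rf]}{M_r},\qquad \overline{\operatorname{err}}_r(f)=\mathbb E_{a\sim\mu_1^r}\,e_f(a).$$
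In an iid corpus $\pi(a)=M_r\mu_1^r(a)$, so the two agree.

**Definition 3 (Reach).** Fix $\varepsilon\in(0,1)$. Loss $\theta$ *certifies* size $r$ if $M_r>0$ and $\mathbb Ef\le\theta$ implies $\operatorname{err}_r(f)\le\varepsilon$. Let $\operatorname{reach}(\theta)$ be the largest $R\ge0$ such that $\theta$ certifies every size $1\le r\le R$. Using $\overline{\operatorname{err}}_r$ instead defines certification *for independent tuples*, and $\overline{\operatorname{reach}}(\theta)$.

**Note:** The guarantees of [1] say that a fraction $1-\alpha>0$ of tuples have error at most some $e_0<1$. This gives mean error at most $\alpha+(1-\alpha)e_0<1$. So a bound valid for every $\varepsilon<1$ limits every nontrivial point of a performance curve.

Throughout, $x=\ln(1/\theta)$.

## 4 Size Bias and Poisson Degrees

If $K\equiv k$, then $\operatorname{err}_r(f)=\mathbb Ef$ for all $r\le k$. Now let $K$ be Poisson with mean 8, and let the model fail exactly on pieces with at least 16 skills. Its loss is about $0.8\%$ and its error on each skill is about $1.7\%$. Its error on every 8-tuple is about $55\%$. In general, the doubling rule already breaks down near size $\sqrt k$.

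**Proposition 4.** In an iid corpus with $K\sim\operatorname{Poisson}(k)$, if $\theta<\min(\varepsilon^4,1-\varepsilon)$ and $x\le k/10$, then
$$\lfloor\sqrt{kx/2}\rfloor\le\operatorname{reach}(\theta)\le\sqrt{10kx}.$$

*Proof.* Counting pairs of tuples by their overlap gives
$$\frac{\mathbb E[(K)_r^2]}{k^{2r}}=\sum_d\binom rd^2\frac{d!}{k^d}\le e^{r^2/k}.$$
By Cauchy–Schwarz, loss $\theta$ implies $\operatorname{err}_r\le(\theta e^{r^2/k})^{1/2}$. This is at most $\theta^{1/4}<\varepsilon$ when $r^2\le kx/2$.

For the upper bound, take $r=\lceil\sqrt{10kx}\rceil\le 3k/2$ and $f=\mathbf 1[K\ge k+r/2]$. Bernstein's inequality gives $\mathbb Ef\le e^{-r^2/(8k+4r/3)}\le\theta$. Weighting a Poisson law by $(K)_r$ shifts it by $r$. Hence
$$\operatorname{err}_r(f)=\Pr[K\ge k-r/2]\ge1-e^{-r^2/(8k)}\ge1-\theta>\varepsilon.\qquad\square$$

## 5 Analysis of Emergence (tuples weighted by frequency)

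**Key hurdle:** For a single size $r$, the designer of a corpus can give every piece exactly $r$ skills. The difficulty is that one corpus must serve all sizes. The complex pieces needed for large tuples must be rare enough not to dominate the tests on small tuples. But a model can fail on rare pieces at little cost in loss. The next theorem measures this conflict.

**Theorem 5 (Price of a schedule).** Fix $\varepsilon\in(0,1)$ and an integer $A\ge1$. Let $1\le R\le\infty$, and let $(\theta_r)_{1\le r\le R}$ be nonincreasing, with $e^{-Ar}\le\theta_r\le\varepsilon/2$. Say that a corpus *meets* this schedule if $\theta_r$ certifies size $r$ for each $r\le R$. Put
$$\Lambda=\sum_{n\le R}\ \prod_{r\le n}\theta_r^{1/r^2}.$$
There are $c,C>0$, depending only on $\varepsilon$ and $A$, such that:

(a) Every corpus that meets the schedule has $\mathbb EK\ge c\Lambda$.

(b) If $\Lambda<\infty$, then for any $\mu_1$ some iid corpus with $\mathbb EK\le C\Lambda$ meets the schedule.

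**Note:** Part (a) uses only models that fail exactly when a piece has more than some fixed number of skills.

In both proofs we write
$$I_r=\ln(1/\theta_r),\qquad \Phi(n)=\sum_{r\le n}I_r/r^2,\qquad\text{so that}\quad \Lambda=\sum_{n\le R}e^{-\Phi(n)}.$$

### 5.1 The lower bound

We control the growth of $G_r=M_r^{1/r}$, in the spirit of Herbst's argument [10]. The series arises from a small extra gain: a falling factorial has decreasing factors.

*Proof of Theorem 5(a).* It suffices to treat finite $R$. Put $\beta=\ln\frac1{1-\varepsilon}$ and $c_0=\frac12e^{-1-A}$.

**Step 1: comparing two sizes.** We claim that for $1\le s<r\le R$,
$$\ln G_r-\ln G_s\le\frac\beta s+\Big(\frac1s-\frac1r\Big)I_r-\frac{c_0(r-s)}{G_r}.\tag{1}$$

Let $m\ge0$ be the least integer with $\Pr[K>m]\le\theta_r$. Then $\Pr[K\ge m]\ge\theta_r$. Certification, applied to $f=\mathbf 1[K>m]$, gives $\mathbb E[(K)_r;K\le m]\ge(1-\varepsilon)M_r>0$. Therefore $m\ge r$, and
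$$\theta_r(m)_r\le M_r,\qquad(1-\varepsilon)M_r\le M_s\,(m-s)_{r-s}.\tag{2}$$

The function $i\mapsto\ln(m-i)+i/m$ is nonincreasing on $[0,m)$. So its average over the integers $s\le i<r$ is at most its average over $0\le i<r$. Together with the first inequality in (2), this gives
$$\frac{\ln(m-s)_{r-s}}{r-s}\le\frac{\ln(m)_r}r-\frac s{2m}\le\ln G_r+\frac{I_r}r-\frac s{2m}.$$
Insert this in the logarithm of the second inequality in (2), and divide by $s$. The result is (1) with last term $-(r-s)/(2m)$. Finally, $(m)_r\ge m^rr!/r^r\ge(m/e)^r$, so (2) gives $m\le e^{1+A}G_r$. This proves (1).

**Step 2: telescoping.** For $1\le j\le\lceil\sqrt R\rceil$ let $r_j=\min(j^2,R)$. Define
$$d_i=\frac1{r_{i-1}}-\frac1{r_i},\qquad P_j=\exp\sum_{i=2}^j\Big(\frac\beta{r_{i-1}}+d_iI_{r_i}\Big),\qquad h_j=\frac{G_{r_j}}{P_j}.$$
By (1),
$$h_{j-1}\ge h_j\exp\frac{c_0(r_j-r_{j-1})}{h_jP_j}\ge h_j+\frac{c_0(r_j-r_{j-1})}{P_j}.$$
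Since $h_1=\mathbb EK$, we obtain
$$\mathbb EK\ge c_0\sum_{j\ge2}\frac{r_j-r_{j-1}}{P_j}.\tag{3}$$

**Step 3: comparison with $\Lambda$.** We have $d_i\le2/(i-1)^3$. Grouping the indices with $2^\ell\le i-1<2^{\ell+1}$ gives
$$\sum_id_i(I_{r_i}-I_{r_{i-1}})\le\sum_{\ell\ge0}2\cdot8^{-\ell}\cdot A4^{\ell+1}=16A.$$
Also $d_i=\sum_{r_{i-1}<r\le r_i}\frac1{r(r-1)}$. So for $r_{j-1}<n\le r_j$,
$$\sum_{i=2}^jd_iI_{r_{i-1}}\le\sum_{r=2}^{r_j}\frac{I_r}{r(r-1)}\le\Phi(r_j)+A\le\Phi(n)+3A,$$
where we used $I_r\le Ar$ and $r_j\le4n$. Thus $\ln P_j\le\Phi(n)+2\beta+19A$.

Now (3) bounds the sum of the terms of $\Lambda$ with $n\ge2$ by a constant times $\mathbb EK$. The first term is $\theta_1$, which is at most $\mathbb EK$ by the first inequality in (2), valid also for $r=1$. $\square$

### 5.2 The matching corpus

The corpus has levels of rapidly decreasing probability. We give each level as high a degree as we can without disturbing the tests served by earlier levels.

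*Proof of Theorem 5(b).* Put $\eta=\varepsilon/3$ and $\lambda=\ln(1/\eta)>1$.

**Step 1: assigning sizes to levels.** Let $j(1)=0$. For $r\ge2$, let $j(r)$ be the largest integer $j\ge0$ with $\theta_r\le\frac\varepsilon2\eta^{j^2}$. This function is nondecreasing, and $\lambda j(r)^2\le I_r\le Ar$. Let $J=\sup_rj(r)$. For integers $0\le j\le J$ define
$$\rho_j=\#\{r\le R:j(r)\le j\},\qquad q_j=\eta^{-2j/\rho_j},\qquad Q_j=\prod_{i<j}q_i.$$
Each $\rho_j$ is positive. It is also finite, because $\Lambda<\infty$ forces $\theta_r\to0$ when $R=\infty$. Put
$$W=\sum_{n\le R}\frac1{Q_{j(n)}}=\rho_0+\sum_{j=1}^J\frac{\rho_j-\rho_{j-1}}{Q_j}\ \ge1.$$

**Step 2: $W=O(\Lambda)$.** We have $1/\rho_i\ge\sum_{\rho_i<r\le n}r^{-2}$, and $r>\rho_i$ exactly when $j(r)>i$. Therefore
$$\ln Q_{j(n)}=\lambda\sum_{i<j(n)}\frac{2i}{\rho_i}\ge\sum_{r\le n}\frac{\lambda j(r)(j(r)-1)}{r^2}.$$
For $r\ge2$, maximality of $j(r)$ gives $I_r\le\lambda+\lambda(j(r)+1)^2$. Hence
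$$\lambda j(r)(j(r)-1)\ge I_r-3\sqrt{\lambda Ar}-2\lambda.$$
Since $I_1\le A$, it follows that $\ln Q_{j(n)}\ge\Phi(n)-O(1)$, and so $W=O(\Lambda)$.

We will also need
$$\sum_{j=1}^J1/Q_j\le2AW.\tag{4}$$
The indices $j<A$ contribute at most $A$. For $j\ge A$, the integer $n=\lfloor j/A\rfloor$ lies in $[1,R]$ and satisfies $j(n)\le An\le j$. So $1/Q_j\le1/Q_{j(n)}$, and each $n$ arises at most $A$ times. This proves (4).

**Step 3: the degrees.** Define
$$N_0=\lceil(2A+1)W\rceil,\qquad N_{j+1}=\rho_j+\lfloor q_j(N_j-\rho_j)\rfloor\quad(j<J).$$
The numbers $y_j=N_j-\rho_j$ satisfy
$$\frac{y_{j+1}}{Q_{j+1}}\ge\frac{y_j}{Q_j}-\frac{1+\rho_{j+1}-\rho_j}{Q_{j+1}}.$$
By (4), $y_j/Q_j\ge N_0-W-2AW\ge0$. Hence $N_j\ge\rho_j$ and $N_{j+1}\ge N_j$.

For $0\le i\le\rho_j$ we have $N_{j+1}-i\le q_j(N_j-i)$. So $(N_{j+1})_r\le\eta^{-2j}(N_j)_r$ whenever $r\le\rho_j$. In terms of $b_j(r)=\eta^{j^2}(N_j)_r$, this says
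$$b_{j+1}(r)\le\eta\,b_j(r)\qquad\text{for }j(r)\le j<J.\tag{5}$$

**Step 4: the corpus.** Draw a level $H\le J$ with $\Pr[H\ge j]=\eta^{j^2}$ for $0\le j\le J$, and let $K=N_H$.

Fix $r\le R$, put $j=j(r)$, and suppose $\mathbb Ef\le\theta_r$. Then $M_r\ge b_j(r)>0$. By (5) and the definition of $j(r)$,
$$\mathbb E[(K)_r;H>j]\le\frac\eta{1-\eta}\,b_j(r)\le\frac\varepsilon2b_j(r),\qquad\mathbb E[(K)_rf;H\le j]\le(N_j)_r\theta_r\le\frac\varepsilon2b_j(r).$$
Adding these gives $\operatorname{err}_r(f)\le\varepsilon$.

The first bound with $r=1$ gives $\mathbb EK\le2N_0=O(\Lambda)$. It also shows that all moments are finite when $R=\infty$. When $R<\infty$, the degree is bounded. $\square$

### 5.3 The logarithmic law

**Corollary 6.** Fix $0<\theta_0\le\varepsilon/2$, $p\ge0$ and $\gamma>0$. The least mean degree that meets each of the following schedules up to size $R\ge2$ is:

| Schedule $\theta_r$ | Least mean degree |
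|---|---|
| $\theta_0r^{-p}$ | $\Theta(R)$ |
| $\theta_0e^{-\gamma r}$, $\gamma<1$ | $\Theta(R^{1-\gamma})$ |
| $\theta_0e^{-r}$ | $\Theta(\ln R)$ |
| $\theta_0e^{-\gamma r}$, $\gamma>1$ | $\Theta(1)$ |

*Proof.* In the first row $\Phi$ is bounded. In the others $\Phi(n)=\gamma\ln n+O(1)$, with $\gamma=1$ in the third. Apply Theorem 5. $\square$

**Theorem 7 (Logarithmic law).** Fix $\varepsilon\in(0,1)$.

(a) For every corpus, $\operatorname{reach}(\theta)\le x-(1-o(1))x/\ln x$ along some sequence $\theta\to0$.

(b) For some iid corpus, $\operatorname{reach}(\theta)\ge x-(1+o(1))x/\ln x$ as $\theta\to0$.

*Proof.* (a) Let $v_r=r+r/\ln(r+2)$. Suppose $\operatorname{reach}(e^{-v_r})\ge r$ for all $r\ge r_0$. Then the corpus meets the infinite schedule $\theta_r=\frac\varepsilon2e^{-v_{r_0}-v_r}$. Here $\Phi(n)=\ln n+\ln\ln n+O(1)$, so $\Lambda=\infty$. This contradicts Theorem 5(a).

So for infinitely many $r$, the reach at $x=v_r$ is less than $r=x-(1+o(1))x/\ln x$.

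(b) For $r\ge16$ let
$$v_r=r+\frac r{\ln r}+\frac{2r}{\ln r\,\ln\ln r},$$
and let $v_r=v_{16}$ for smaller $r$. Take $\theta_r=\frac\varepsilon2e^{-v_r}$. The terms of $\Lambda$ have order $1/(n\ln n(\ln\ln n)^2)$, so $\Lambda<\infty$. Theorem 5(b) gives a corpus whose reach is at least $r$ whenever $x\ge v_r+\ln(2/\varepsilon)$. $\square$

**Note:** Part (a) cannot hold at every small $\theta$, because a corpus can lag for a long time and then leap ahead. Let $n_i=2^{10^i}$. Take $\theta_r=\frac\varepsilon2e^{-4n_i}$ for $n_i\le r\le n_i^2$, and $\theta_r=\frac\varepsilon2e^{-4r}$ elsewhere. Then $\Phi(n_i)\ge3.2\ln n_i-O(1)$, and the range $n_i\le n<n_{i+1}$ contributes $O(n_i^{-1.2})$ to $\Lambda$. By Theorem 5(b), some corpus has reach $\Omega(x^2)$ at a sparse sequence of losses.

**Note:** Charging more for mistakes on complex pieces does not change the leading term in (a). For any fixed $p$, Hölder's inequality gives $\mathbb E[K^pf]\le(\mathbb Ef)^{1-o(1)}$ as $\mathbb Ef\to0$.

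## 6 Emergence analysis with independent test tuples

Now let the corpus be arbitrary, and draw test tuples from $\mu_1^r$. This resembles the way Skill-Mix [3] picks its tuples. The moments of $K$ no longer control the error, since the designer can fill complex pieces with combinations that are rarely tested. The following ceiling holds nevertheless.

**Theorem 8.** Let $v(r)=r$ if $0<\varepsilon<1/2$, and $v(r)=r/\ln(r+2)$ if $1/2\le\varepsilon<1$. There are $c,C>0$, depending only on $\varepsilon$, with the following property. Take any $\mu_1$, any $\theta_0\in(0,1]$, and any corpus with $\mathbb EK\le k$, where $k\ge1$. If $\theta_r=\theta_0e^{-cv(r)}$ certifies size $r$ for independent tuples for all $r\le R$, then
$$R\le(2k/\theta_0)^C.$$

The proof follows a set of tuples that is often tested but has few occurrences per piece. A counting lemma (Lemma 11 in Appendix A) carries such a set from one size to the next.

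*Proof.* If $\varepsilon<1/2$, put $\delta=(\frac12-\varepsilon)/6$ and $\kappa=1$. Otherwise put $\delta=(1-\varepsilon)/6$ and $\kappa=\frac12$. Let
$$p=1-\varepsilon-3\delta,\qquad m=\lceil1/(4\delta^3)\rceil,\qquad D=9m/\delta,\qquad c=1/(16D).$$
Thus $p=\frac12+3\delta$ in the first case and $p=3\delta$ in the second.

Call $z\ge1$ a *budget for size $s$* if some $B\subseteq S^s$ has $\mu_1^s(B)\ge p+\delta$ and $\sum_{a\in B}\pi(a)\le z$. Taking $B=S$ shows that $k$ is a budget for size 1.

**Claim.** If $z$ is a budget for size $s$ and $r=ms\le R$, then there is a budget $z'\ge r!$ for size $r$ with
$$\Big(\frac{\ln z'}r\Big)^\kappa\le\Big(\frac{\ln z}s\Big)^\kappa+\Big(\frac{D\Gamma_r}r\Big)^\kappa,\qquad\text{where }\Gamma_r=\ln\frac{2rk}{\delta\theta_r}.\tag{6}$$

To prove the claim, let $B$ witness the budget $z$. For $a\in S^r$, let $U(a)$ be the fraction of the $r!$ rearrangements of $a$ whose first $s$ entries lie in $B$. Under $\mu_1^r$, its mean is at least $p+\delta$.

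Following Hoeffding [11], write $U$ as an average, over rearrangements, of the mean of $m$ independent block indicators. This shows $\operatorname{Var}U\le1/(4m)$. By Chebyshev's inequality, the permutation-invariant set $\mathcal A=\{U\ge p\}$ has measure at least $1-\delta$.

Let $X_t=\sum_{a\in B}n_t(a)$, and let $f$ be the indicator of
$$Y=\{t:K(t)>2k/\theta_r\ \text{ or }\ X_t>2z/\theta_r\}.$$
By Markov's inequality $\mathbb Ef\le\theta_r$, so $\overline{\operatorname{err}}_r(f)\le\varepsilon$. The tuples with $e_f>1-\delta$ therefore have measure at most $\varepsilon/(1-\delta)\le\varepsilon+\delta$. Hence
$$B'=\mathcal A\cap\{e_f\le1-\delta\}$$
has measure at least $1-\varepsilon-2\delta=p+\delta$.

Let $\mathcal F_t$ be the set of sequences of $r$ distinct positions of $t$ that spell a member of $\mathcal A$. Put $z'=\delta^{-1}\max_{t\notin Y}|\mathcal F_t|$. Each $a\in B'$ satisfies
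$$0<\delta\,\pi(a)\le\mathbb E[n_t(a);t\notin Y].$$
Summing over $B'$ shows that $z'$ is a budget. It also shows that some $\mathcal F_t$ with $t\notin Y$ is nonempty. That family is closed under rearrangement, so $z'\ge r!$.

Apply Lemma 11 to a largest such $\mathcal F_t$, with $\mathcal B$ the set of $X_t$ position sequences that spell members of $B$. Since $t\notin Y$, both $\ln(|\mathcal B|/\delta)\le\ln z+\Gamma_r$ and $\ln(rK(t)/\delta)\le\Gamma_r$. Also $\ln(1/\delta)\le\Gamma_r$. In the two cases the lemma gives, respectively,
$$\frac{\ln z'}m\le\ln z+\frac{3\Gamma_r}\delta,\qquad\qquad\sqrt{\frac{\ln z'}m}\le\sqrt{\ln z}+3\sqrt{\frac{\Gamma_r}\delta}.$$
Dividing by $s^\kappa$ proves the claim.

Now suppose $m^J\le R$ with $J\ge1$, and iterate (6) over $r=m,m^2,\dots,m^J$. The last budget is at least $r!\ge(r/e)^r$, so it satisfies $(\ln z')/r\ge J-1$. Moreover,
$$\Gamma_{m^j}=\ln\frac{2k}{\delta\theta_0}+j\ln m+c\,v(m^j).$$
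After division by $m^j$, the first two terms decay geometrically in $j$. Since $y\mapsto y^\kappa$ is subadditive,
$$J^\kappa\le C_1\Big(\ln\frac{2k}{\theta_0}\Big)^\kappa+\sum_{j=1}^J\Big(\frac{Dc\,v(m^j)}{m^j}\Big)^\kappa,$$
where $C_1$ depends only on $\varepsilon$.

The ratio $v(m^j)/m^j$ is $1$ when $\kappa=1$, and at most $1/j$ when $\kappa=\frac12$. In both cases the sum is at most $2(DcJ)^\kappa\le J^\kappa/2$. So $J=O(\ln(2k/\theta_0))$, which proves the theorem. $\square$

The change of behavior at $1/2$ is real. Appendix B proves the following.

**Theorem 9.** There are a corpus and a measure $\mu_1$ such that, for every $\varepsilon\in(1/2,1)$,
$$\overline{\operatorname{reach}}(\theta)=\Omega\Big(\frac{x\ln x}{(\ln\ln x)^4}\Big)\qquad\text{as }\theta\to0.$$

**Corollary 10.** For every corpus and every $\mu_1$, there is a sequence $\theta\to0$ along which $\overline{\operatorname{reach}}(\theta)$ is $O(x)$ if $\varepsilon<1/2$, and $O(x\ln x)$ if $1/2\le\varepsilon<1$. The constants depend only on $\varepsilon$. The first bound is optimal up to a constant. For $\varepsilon>1/2$, the second is optimal up to a factor $O((\ln\ln x)^4)$.

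*Proof.* Suppose $\overline{\operatorname{reach}}(e^{-cv(r)})\ge r$ for all $r\ge r_0$. Then the hypothesis of Theorem 8 holds for every $R$, with $\theta_0=e^{-cv(r_0)}$, which is impossible. This gives the upper bounds. Optimality follows from Theorems 7(b) and 9. $\square$

## 7 Takeaways about skill emergence

**1. Scaling adds a bounded number of certified skills per decade.** Suppose $\theta\propto D^{-0.28}$ and tuples are weighted by frequency. The best rate that a fixed corpus can sustain is then $0.28\ln10\approx0.64$ extra skills per tenfold increase in data.

**2. The doubling rule lasts only as far as the average piece.** With the same weighting, a polynomial schedule must end at size $O(\mathbb EK)$, by Corollary 6. The restriction to tuples of size at most $k$ in [1] is therefore necessary up to a constant factor, whatever the tail of the degree distribution.

**3. Correlations among skills help little.** With frequency weights, iid corpora are already optimal. With independent test tuples and $\varepsilon<1/2$, they are optimal up to a constant. For $\varepsilon>1/2$, curation gains a further factor of about $\ln\ln(1/\theta)$.

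## 8 Conclusions

When text-pieces vary in complexity, a scaling law alone can sustain only roughly logarithmic growth in certified tuple size. A theory of faster growth must use further properties of the learner, change the corpus with scale, or restrict the pieces used in the test.

Three questions about independent test tuples remain open: the best constant for $\varepsilon<1/2$, the order of the reach at $\varepsilon=1/2$, and the correct power of $\ln\ln x$ above it.

## Appendix A: A Technical Lemma on Counting Tuples

If every $s$-term subsequence of every member of $\mathcal F\subseteq V^{ms}$ lies in $\mathcal B$, then $|\mathcal F|\le|\mathcal B|^m$. We need a similar bound when only a fraction of the subsequences lie in $\mathcal B$. Our proof is a pointwise version of the chain-rule proof of Shearer's inequality [12, 13].

**Lemma 11.** Let $V$ be finite, $r=ms$, and $0<\delta\le1/6$. Let $\mathcal F\subseteq V^r$ be nonempty and invariant under permuting coordinates, and let $X$ be uniform on $\mathcal F$. Suppose $\mathcal B\subseteq V^s$ satisfies $\Pr[(X_1,\dots,X_s)\in\mathcal B]\ge p$. Put $h=\frac1m\ln|\mathcal F|$ and $b=\ln(r|V|/\delta)$.

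(a) If $p\ge\frac12+3\delta$, then $h\le\ln(|\mathcal B|/\delta)+b/\delta$.

(b) If $p\ge3\delta$, then $\sqrt h\le\sqrt{\ln(|\mathcal B|/\delta)}+\sqrt{b/\delta}$.

*Proof.* Let $P_i(\cdot\mid\xi_{<i})$ be the conditional law of $X_i$ given $X_{<i}=\xi_{<i}$, chosen arbitrarily on null prefixes. Put $\ell_i=-\ln P_i(X_i\mid X_{<i})\ge0$. Then $\sum_i\ell_i=\ln|\mathcal F|$ always.

For every index set $T$, every $w\in V^T$ and every real $y$,
$$\Pr\Big[X_T=w,\ \sum_{i\in T}\ell_i\ge y\Big]\le e^{-y}\sum_{\xi:\,\xi_T=w}\ \prod_{i\notin T}P_i(\xi_i\mid\xi_{<i})=e^{-y}.\tag{7}$$
The equality follows by summing out the free coordinates from last to first.

Taking $T=\{i\}$ gives $\Pr[\ell_i\ge b]\le|V|e^{-b}=\delta/r$. So the event $E$ that all $\ell_i\le b$ has probability at least $1-\delta$.

Split the coordinates into $s$ blocks of length $m$. Form $T$ by choosing one uniform index from each block, independently of one another and of $X$. Let $L=\sum_{i\in T}\ell_i$. By symmetry and (7),
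$$\Pr[X_T\in\mathcal B]\ge p,\qquad\Pr[X_T\in\mathcal B,\ L\ge y]\le|\mathcal B|e^{-y}.\tag{8}$$
Given an outcome $X$ in $E$, the variable $L$ is a sum of independent variables in $[0,b]$. Its mean is $h$ and its variance satisfies $\sigma^2\le bh$.

(a) Condition on such an $X$, and let $y=h-b/\delta$. If $\sigma\le b/\delta$, Cantelli's inequality gives $\Pr[L\ge y]\ge\frac12$. Otherwise Berry–Esseen gives $\Pr[L\ge h]\ge\frac12-\delta$. So unconditionally $\Pr[L\ge y]\ge\frac12-2\delta$. By (8), $\delta\le|\mathcal B|e^{-y}$, which is the claim.

(b) Let $y=h-\sqrt{bh/\delta}$. Chebyshev's inequality on $E$ gives $\Pr[L\ge y]\ge1-2\delta$ unconditionally. Again (8) gives $\delta\le|\mathcal B|e^{-y}$. Solving this quadratic inequality in $\sqrt h$ proves the claim. $\square$

## Appendix B: Proof of Theorem 9

The idea is to make each level of the corpus rich in its own class of rare skills. A test tuple with fewer of these skills than expected is unlikely to be matched to that level, and such a shortfall occurs about half the time. This lets us introduce complex pieces earlier than Section 5 allows.

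**The corpus.** For $j\ge j_0$, a large constant, define
$$r_j=(j!)^5,\qquad u_j=8\ln r_j,\qquad h_j=\frac{r_{j-1}\ln^2j}j,\qquad\tau_j=\frac{r_{j-1}\ln^3j}j,\qquad\gamma_j=\frac{u_j}{h_j}.$$
Note that $u_j=\Theta(j\ln j)$. Take any $\mu_1$ that has disjoint sets of skills $C_j$ with $\mu_1(C_j)=\gamma_j$. Its atoms may be as small as desired. Define the function $w_j=\exp(u_j+h_j\mathbf 1_{C_j})$ on skills.

With probability $e^{-\tau_j}$, a piece has level $j$. Its list is then a Poisson process on $S$ with intensity $w_j\mu_1$, in random order. The remaining probability goes to the empty list. All moments of $K$ are finite, because $u_j+h_j=o(\tau_j)$.

Let $a\sim\mu_1^r$, and let $\nu_i\sim\operatorname{Bin}(r,\gamma_i)$ count its entries in $C_i$. Write $\mathbb E_i$ for expectation within level $i$. The factorial moments of a Poisson process give $\mathbb E_i\,n_t(a)=\mu_1^r(a)\prod_lw_i(a_l)$. Hence
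$$e_f(a)=\frac{\sum_iZ_i\,e_{f,i}(a)}{\sum_iZ_i},\qquad Z_i=\exp(-\tau_i+ru_i+h_i\nu_i),\tag{9}$$
where $e_{f,i}(a)\in[0,1]$ is the error on $a$ within level $i$. The variable $\Delta_i=h_i\nu_i-ru_i$ has mean zero and variance $(1-\gamma_i)rh_iu_i$.

Fix $r_{j-1}<r\le r_j$, and suppose $\mathbb Ef\le e^{-2\tau_j}$. We show that $\overline{\operatorname{err}}_r(f)\le\frac12+o(1)$ as $j\to\infty$, uniformly in $r$ and $f$. The levels fall into four groups.

**Levels $i\le j$ with $u_i\ge2\ln r$.** We have $\mathbb E_a\,e_{f,i}(a)=\mathbb E_i[fL]$, where $L(t)=\sum_an_t(a)/\prod_lw_i(a_l)$. Counting pairs of position sequences by their overlap gives
$$\mathbb E_iL^2=\sum_d\binom rd^2d!\,\big(\mathbb E_{\mu_1}w_i^{-1}\big)^d\le\exp(r^2e^{-u_i})\le e.$$
Also $\mathbb E_if\le e^{\tau_i-2\tau_j}\le e^{-\tau_j}$. By Cauchy–Schwarz, these levels together contribute at most $j\,e^{(1-\tau_j)/2}=o(1)$ to the mean of (9).

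It remains to show that, with probability at least $\frac12-o(1)$, the other levels have total weight $o(Z_j)$. We always have $Z_j\ge e^{-\tau_j+ru_j}$, and $\tau_j\le r$ for large $j$.

**Levels with $u_i<2\ln r$.** Here $u_i<u_j/4$ and $h_i\le r_i<r^{1/4}$. Chebyshev's inequality gives
$$\Pr[\Delta_i>ru_j/4]\le\frac{4r^{-3/4}}{u_j}.$$
There are at most $j\le u_j$ such levels. So with probability $1-o(1)$, all of them satisfy $Z_i\le e^{-\tau_i+3ru_j/4}$. Their total weight is then $o(Z_j)$.

**Levels $i\ge j+2$.** Since $\gamma_i=O(i^2/r_{i-1})$, we have $\sum_{i\ge j+2}r\gamma_i=O(j^{-3})$. So with probability $1-o(1)$, all these $\nu_i$ vanish. Also $ru_i\le r_{i-2}u_i=o(\tau_i)$. Their total weight is then at most $\sum_{i\ge j+2}e^{-\tau_i/2}=o(Z_j)$.

**Level $j+1$.** By (9),
$$\ln\frac{Z_{j+1}}{Z_j}=-\tau_{j+1}+(\tau_j-\Delta_j)+\big(\Delta_{j+1}+80r\ln(j+1)\big).$$
We have $\tau_j=o(\tau_{j+1})$ and $\operatorname{Var}\Delta_j=O(r_j^2j^{-5}\ln^3j)=o(\tau_{j+1}^2)$. So the first bracket is at most $\tau_{j+1}/4$ with probability $1-o(1)$. We show that the second obeys the same bound with probability at least $\frac12-o(1)$.

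- Suppose $r\le r_j/j$. Then $r\ln(j+1)=o(\tau_{j+1})$. A binomial variable has a median within 1 of its mean [14]. So with probability at least $\frac12$ we have $\Delta_{j+1}\le h_{j+1}=o(\tau_{j+1})$.
- Suppose $r>r_j/j$. Then $r\gamma_{j+1}=\Omega(j/\ln j)$ and $\gamma_{j+1}\to0$. By Berry–Esseen, $\Delta_{j+1}$ is asymptotically normal, uniformly in $r$. Its variance is $\Theta(r\,r_j\ln^3j)=\Omega(r^2\ln^3j)$. Hence $\Delta_{j+1}\le-80r\ln(j+1)$ with probability $\frac12-o(1)$.

In both cases, $Z_{j+1}\le e^{-\tau_{j+1}/2}Z_j$ with probability at least $\frac12-o(1)$. Combining the four groups gives $\overline{\operatorname{err}}_r(f)\le\frac12+o(1)$.

**The reach.** Fix $\varepsilon>1/2$. For all large $j$, loss $e^{-2\tau_j}$ certifies every size in $(r_{j-1},r_j]$. Each of the finitely many remaining sizes is certified by some positive loss. Indeed, every tuple in the support of $\mu_1^r$ occurs, so $\overline{\operatorname{err}}_r(f)$ is the integral of $f$ against a probability density.

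For large $x$, choose $j$ with $2\tau_j\le x<2\tau_{j+1}$. Then
$$\overline{\operatorname{reach}}(e^{-x})\ge r_j=\frac{(j+1)\,\tau_{j+1}}{\ln^3(j+1)}\ge\frac{(j+1)\,x}{2\ln^3(j+1)}.$$
Since $\ln x=\Theta(j\ln j)$, the right side is $\Omega\big(x\ln x/(\ln\ln x)^4\big)$. $\square$
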